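\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\En}[1]{\|#1\|_{\tau,E}}
\newcommand{\R}{{\mathbb R}}

\title{An elementary proof of uniform V-cycle convergence for the
time-dependent Riesz tempered fractional problem on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Riesz tempered fractional diffusion equation of order
$\alpha\in(1,2)$ on an interval, discretized by the Crank--Nicolson scheme
and by linear finite elements on uniform meshes. Chen, Bu, Qi and Wang
[arXiv:1711.08209] state that the V-cycle with $m$ Jacobi steps of fixed
weight $\eta\in(0,1/2]$ contracts the energy norm by the factor
$C^*/(m+C^*)$, with $C^*$ independent of the mesh size $h$ and the time step
$\tau$. We give a short, self-contained proof based on one telescoping sum.
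It needs no elliptic regularity, no duality argument and no relation between
$h$ and $\tau$. Our $C^*$ depends on $m$, and we show that it must: the
contraction factor is at most $C/(m^{1/\alpha}+C)$ with $C$ independent of
$h$, $\tau$ and $m$, and the exponent $1/\alpha$ cannot be increased.
\end{abstract}

\begin{keywords}
V-cycle multigrid method, uniform convergence, finite element method,
Riesz tempered fractional derivative
\end{keywords}

\begin{AMS}
65M55, 65N55, 35R11
\end{AMS}

\section{Introduction}
Tempered fractional diffusion describes L\'evy flights whose long jumps are
exponentially damped. Following Chen, Bu, Qi and Wang \cite{CBQW}, we
consider
\begin{equation}\label{model}
u_t-\nabla_x^{\alpha,\lambda}u+\sigma u=f\quad\mbox{in }\Omega=(0,L),
\qquad u=0\quad\mbox{in }\R\setminus\Omega,
\end{equation}
with given initial data, where $1<\alpha<2$, $\lambda\ge0$ and $\sigma>0$.
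In terms of the Riemann--Liouville derivatives, and with
$\kappa_\alpha=-1/(2\cos(\alpha\pi/2))>0$,
\begin{equation}\label{riesz}
\nabla_x^{\alpha,\lambda}u=\kappa_\alpha\left[
e^{-\lambda x}\,{}_0D_x^\alpha(e^{\lambda x}u)
+e^{\lambda x}\,{}_xD_L^\alpha(e^{-\lambda x}u)-2\lambda^\alpha u\right].
\end{equation}
Let $b$ be the symmetric bilinear form of
$-\nabla_x^{\alpha,\lambda}+\sigma$. A Crank--Nicolson step of length $\tau$
leads to the form and the energy norm
\[
a_\tau(u,v)=\tau^{-1}(u,v)+\tfrac12 b(u,v),\qquad \En{v}=a_\tau(v,v)^{1/2}.
\]
The main theorem of \cite[\S4.2]{CBQW} concerns the V-cycle multigrid method
(MGM) for linear elements on uniform meshes, with $m$ pre- and $m$
post-smoothing Jacobi steps of weight $\eta\in(0,1/2]$. It states that, for
the discrete solution $z$ on level $k$ and any initial guess $z_0$,
\begin{equation}\label{claim}
\En{z-{\rm MG}(k,z_0,g)}\le\frac{C^*}{m+C^*}\,\En{z-z_0},
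\end{equation}
where $C^*$ is independent of $h$ and $\tau$.

For second order equations with full regularity, bounds of this form go back
to Braess and Hackbusch \cite{BH}. Robustness in the time step or the
reaction coefficient is treated in \cite{BD,LTZ,OR}. A theory without
regularity assumptions was developed in \cite{BP,BPWX,XZ}, and Brenner
\cite{Brenner} showed that additional smoothing still helps under partial
regularity. For stationary fractional problems, Jiang and Xu \cite{JX} proved
uniform convergence with one smoothing step and no regularity assumption, and
Faustmann, Hilbert, Mira\c{c}i and Praetorius \cite{FHMP} treat the
fractional Laplacian on adaptive meshes. Both papers allow more general
geometry than we do. Both verify the hypotheses of an abstract theorem,
namely a stable decomposition and a strengthened Cauchy--Schwarz inequality
over all pairs of levels.

The argument for (\ref{claim}) in \cite{CBQW} passes through tempered Sobolev
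spaces, an $H^\alpha$ regularity estimate, duality, an M-matrix property and
an induction on the levels. It also leaves three points open. The constant it
produces contains the factor $(1+\tau^{-1}h^\alpha)^2$, which is unbounded as
$\tau\to0$. The Jacobi estimate is stated only for $\lambda=0$. The duality
step needs solutions in $H^\alpha(\Omega)$, whereas already for $\lambda=0$
they typically behave like ${\rm dist}(x,\partial\Omega)^{\alpha/2}$
\cite{RS}.

In this paper we prove (\ref{claim}) for all $\tau>0$ and $m\ge1$ without any
of those tools (Theorem \ref{main}). We follow the error down the levels and
test it against local averages of the initial error. The idea of such a test
belongs to the regularity-free theory \cite{BP,BPWX}; see also
\cite[Theorem 2]{FHMP}. Three choices make the proof short.
\begin{itemize}
\item The form is written as an integral of first differences, which also
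control the local averages pointwise. No theory of fractional spaces is
needed.
\item The test is arranged as a single telescoping sum, so no sum over pairs
of levels occurs.
\item The test function is zero on the coarse levels where the mass term
dominates. This is the source of the uniformity in $\tau$.
\end{itemize}

The statement in \cite{CBQW} requires only that $C^*$ be independent of $h$
and $\tau$, and this is what we prove. The form of (\ref{claim}) and its
derivation there suggest that $C^*$ is also independent of $m$. That stronger
reading is false (Theorem \ref{lower}). One can take $C^*=Cm^{1-1/\alpha}$
with $C$ independent of $m$ (Theorem \ref{upper}), and no smaller power of
$m$ will do.

Section 2 rewrites the bilinear form and constructs the local averages.
Section 3 proves the uniform convergence theorem. Section 4, which that proof
does not use, determines the dependence on $m$. Section 5 contains closing
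remarks.

\section{Preliminaries}
We fix $\alpha,\lambda,\sigma,L$ as in (\ref{model}), a weight
$\eta\in(0,1/2]$ and a coarsest mesh size $h_1$. Positive constants $c$ and
$C$ depend only on these data, and not on the level, on $\tau$ or on $m$. We
write $X\simeq Y$ if $cY\le X\le CY$. Functions on $\Omega$ are extended by
zero, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\R)$, and
$\Delta_yv(x)=v(x+y)-v(x)$.

\subsection{Difference representation of the bilinear form}
The two tempered derivatives in (\ref{riesz}) have the Fourier symbols
$(\lambda\pm i\omega)^\alpha$. Hence $b$ has the symbol
$\sigma+2\kappa_\alpha[\lambda^\alpha-{\rm Re}(\lambda+i\omega)^\alpha]$.
The Gamma integral
$\Gamma(-\alpha)s^\alpha=\int_0^\infty(e^{-sy}-1+sy)y^{-1-\alpha}dy$, valid
for ${\rm Re}\,s\ge0$, gives
\[
\Gamma(-\alpha)\left[\lambda^\alpha-{\rm Re}(\lambda+i\omega)^\alpha\right]
=\int_0^\infty(1-\cos\omega y)\,e^{-\lambda y}y^{-1-\alpha}dy .
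\]
Since $|e^{i\omega y}-1|^2=2(1-\cos\omega y)$, Parseval's formula yields the
familiar L\'evy--Khintchine representation
\begin{equation}\label{form}
a_\tau(u,v)=\mu(u,v)+\int_0^\infty(\Delta_yu,\Delta_yv)\,\gamma(y)\,dy,
\end{equation}
where
\[
\mu=\frac1\tau+\frac\sigma2\ge\frac\sigma2,\qquad
\gamma(y)=\frac{\kappa_\alpha}{2\Gamma(-\alpha)}\,
\frac{e^{-\lambda y}}{y^{1+\alpha}}>0 .
\]
Formula (\ref{form}) defines $a_\tau$ as a translation invariant inner
product on all of $H^1(\R)$.

\subsection{Finite element spaces and local averages}
Let $V_1\subset V_2\subset\cdots$ be the spaces of continuous piecewise
linear functions that vanish outside $\Omega$, on the uniform meshes of size
$h_j=2^{1-j}h_1$. Put
\[
(v,w)_j=h_j\sum_{i\in\mathbb Z}v(ih_j)w(ih_j),\qquad \|v\|_j^2=(v,v)_j .
\]
Integration over each cell shows that $\|v\|^2\le\|v\|_j^2\le3\|v\|^2$ for
every continuous piecewise linear $v$ on the grid $h_j\mathbb Z$. We use this
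without further comment. The next lemma is a construction of Cl\'ement type
\cite{Clement}.

\begin{lemma}[Local averages]\label{average}
Let $v\in L^2(\Omega)$, and let $\ell$ be a positive integer multiple of
$h_j$. Then some $w\in V_j$ satisfies
\[
\|v-w\|^2+\ell^2\|w'\|^2\le\frac{10}{\ell}\int_0^{3\ell}\|\Delta_yv\|^2dy .
\]
In particular, $\|w\|\le C\|v\|$.
\end{lemma}

\begin{proof}
Let $w$ be piecewise linear with the nodes $x_i=i\ell$, $i\in\mathbb Z$.
Define $w(x_i)$ as the mean of $v$ over $(x_{i+1},x_{i+2})$ if $i\ge1$, and
over $(x_{i-1},x_i)$ if $i\le0$. Then $w(x_i)=0$ unless
$[x_{i-1},x_{i+1}]\subset[0,L]$, so $w\in V_j$. For $x\in(x_i,x_{i+1})$,
Jensen's inequality bounds both $|v(x)-w(x_i)|^2$ and $|v(x)-w(x_{i+1})|^2$
by
\[
G(x)=\frac1\ell\int_{-3\ell}^{3\ell}|\Delta_yv(x)|^2dy .
\]
Hence $|v-w|^2\le G$ and $\ell^2|w'|^2\le4G$. Integrate over $\R$.
\end{proof}

\section{Multigrid method for the tempered fractional problem}

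\subsection{Multigrid method}
Define $A_j:V_j\to V_j$ by $(A_jv,w)_j=a_\tau(v,w)$ for $v,w\in V_j$, and let
$P_j$ be the $a_\tau$-orthogonal projection onto $V_j$. The diagonal of $A_j$
is $d_jI$, where $d_j=h_j^{-1}\En{\phi}^2$ and $\phi$ is any hat function of
level $j$. The Jacobi iteration operator is therefore
\[
K_j=I-\eta d_j^{-1}A_j .
\]

The V-cycle ${\rm MG}(k,z_0,g)$ for $A_kz=g$ is an exact solve if $k=1$. For
$k\ge2$ it starts from $\tilde z=z_0$ and proceeds as follows.
\begin{enumerate}
\item Repeat $\tilde z\leftarrow\tilde z+\eta d_k^{-1}(g-A_k\tilde z)$ $m$
times.
\item Set
$\tilde z\leftarrow\tilde z+{\rm MG}(k-1,0,I_k^{k-1}(g-A_k\tilde z))$, where
$(I_k^{k-1}v,w)_{k-1}=(v,w)_k$ for all $w\in V_{k-1}$.
\item Repeat step 1 and return $\tilde z$.
\end{enumerate}
The coarse problem in step 2 has the exact solution $P_{k-1}(z-\tilde z)$.
By induction, $z-{\rm MG}(k,z_0,g)=E_k(z-z_0)$, where
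\begin{equation}\label{error}
E_1=0,\qquad E_k=K_k^m\,(I-P_{k-1}+E_{k-1}P_{k-1})\,K_k^m ,
\end{equation}
and $E_k$ is self-adjoint with respect to $a_\tau$.

Given $v\in V_k$, put $v_k=v$ and, for $j=k,\dots,2$,
\[
u_j=K_j^mv_j,\qquad r_j=v_j-u_j,\qquad v_{j-1}=P_{j-1}u_j,\qquad
\varepsilon_j=\En{u_j-v_{j-1}} .
\]
Set $u_1=0$. The energy removed on level $j$ is
\[
\delta_j^2=\En{v_j}^2-\En{u_j}^2,\qquad 1\le j\le k ;
\]
it is nonnegative by Lemma \ref{spectral} below. From (\ref{error}) we have
$a_\tau(E_jv_j,v_j)=\varepsilon_j^2+a_\tau(E_{j-1}v_{j-1},v_{j-1})$, and by
orthogonality $\En{v_j}^2=\delta_j^2+\varepsilon_j^2+\En{v_{j-1}}^2$. Summing
over $j$ gives
\begin{equation}\label{balance}
a_\tau(E_kv,v)=\sum_{j=2}^k\varepsilon_j^2=\En{v}^2-\sum_{j=1}^k\delta_j^2 .
\end{equation}
In particular $E_k$ is nonnegative, so its norm $\En{E_k}$ is the maximum of
(\ref{balance}) over $\En{v}=1$.

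\subsection{Uniform convergence of the V-cycle MGM}
Counting overlaps, as in \cite[Lemma 3]{FHMP}, bounds the spectral radius of
$A_j$ by $4d_j$. To include $\eta=1/2$ we need slightly more.

\begin{lemma}[Spectral radius]\label{spectral}
For $j\ge2$ we have $d_j\simeq\mu+h_j^{-\alpha}$ and $\rho(A_j)\le(4-c)d_j$.
\end{lemma}

\begin{proof}
Let $h=h_j$ and write $hd_j=\En{\phi}^2=N+F$, where
$F=\int_h^\infty\|\Delta_y\phi\|^2\gamma\,dy$. Since
$\|\phi\|^2=2h/3$ and $\|\Delta_y\phi\|^2\simeq h\min\{1,y^2/h^2\}$, we have
$N\simeq h(\mu+h^{-\alpha})$ and $F\le Ch^{1-\alpha}$. This proves the first
claim, and also $N\ge c\,hd_j$.

At any point, at most two of the hat functions $\phi_i$ are nonzero. At most
four of the $\Delta_y\phi_i$ are nonzero there, and at most three if
$y\le h$. The Cauchy--Schwarz inequality, applied pointwise in (\ref{form}),
gives
\[
\En{v}^2\le(3N+4F)\sum_iv(ih)^2=(4d_j-N/h)\|v\|_j^2\qquad\forall v\in V_j ,
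\]
which is the second claim.
\end{proof}

Let $M$ be the largest power of two with $M^\alpha\le m$, and put
\[
\ell_j=Mh_j,\qquad\mbox{so that}\quad\ell_j^\alpha\simeq mh_j^\alpha .
\]
This is the length scale on which $m$ Jacobi steps act.

\begin{lemma}[Smoothing property]\label{smooth}
For $2\le j\le k$,
\[
\|A_ju_j\|_j^2\le C\left(\frac{\mu}{m}+\ell_j^{-\alpha}\right)\delta_j^2,
\qquad \En{r_j}+\ell_j^{-\alpha/2}\|r_j\|\le C\delta_j .
\]
\end{lemma}

\begin{proof}
For an eigenvalue $\Lambda$ of $A_j$, put $t=\eta\Lambda/d_j$ and
$q=(1-t)^m$. Lemma \ref{spectral} gives $0<t\le2-c$. Hence $1+q\ge c$,
$0<1-q\le\min\{2,mt\}$, and
$1-q^2=t(2-t)\sum_{i=0}^{m-1}(1-t)^{2i}\ge c\,mt\,q^2$. It follows that
\[
\frac{m}{d_j}\Lambda^2q^2+\Lambda(1-q)^2+\frac{d_j}{m}(1-q)^2
\le C\Lambda(1-q^2).
\]
Expanding $v_j$ in eigenvectors of $A_j$, we obtain
\[
\frac{m}{d_j}\|A_ju_j\|_j^2+\En{r_j}^2+\frac{d_j}{m}\|r_j\|_j^2
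\le C\delta_j^2 .
\]
It remains to use $d_j/m\simeq\mu/m+\ell_j^{-\alpha}$.
\end{proof}

\begin{theorem}[Uniform convergence]\label{main}
Let $1<\alpha<2$, $\lambda\ge0$, $\sigma>0$ and $0<\eta\le1/2$. There is
$\theta\in(0,1)$, depending only on these numbers, $L$ and $h_1$, such that
for all $k\ge1$, $m\ge1$, $\tau>0$ and $z,z_0\in V_k$, with $g=A_kz$,
\[
\En{z-{\rm MG}(k,z_0,g)}\le\theta\,\En{z-z_0} .
\]
Thus {\rm(\ref{claim})} holds with $C^*=m\theta/(1-\theta)$, which is
independent of $h$ and $\tau$.
\end{theorem}

\begin{proof}
Let $k\ge2$ and $v\in V_k$. By (\ref{balance}) it suffices to show that
$\En{v}^2\le C\sum_j\delta_j^2$.

Let $J$ be the largest index below $k$ such that $J=1$ or
$\mu\ell_J^\alpha\ge1$. Then
\begin{equation}\label{cut}
\ell_J^{-\alpha}\le C\mu,\qquad \mu\ell_j^\alpha<1\quad(J<j<k);
\end{equation}
for $J=1$ the first inequality follows from $\ell_1\ge h_1$ and
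$\mu\ge\sigma/2$. Take $w_J=0$ and $w_k=v$. For $J<j<k$, let $w_j\in V_j$ be
given by Lemma \ref{average} with $\ell=\ell_j$. Since
$a_\tau(v_{j-1},w_{j-1})=a_\tau(u_j,w_{j-1})$, telescoping the numbers
$a_\tau(v_j,w_j)$ gives
\begin{equation}\label{telescope}
\En{v}^2=\sum_{j=J+1}^k\left[a_\tau(u_j,w_j-w_{j-1})+a_\tau(r_j,w_j)\right].
\end{equation}

To estimate the terms, put $\beta_J=\beta_k=\En{v}$ and
\[
\beta_j^2=\mu^2\ell_j^\alpha\|v\|^2
+\ell_j^{-1-\alpha}\int_0^{3\ell_j}\|\Delta_yv\|^2dy\qquad(J<j<k).
\]
Over $J<j<k$ we have the geometric sums $\sum\mu\ell_j^\alpha\le2$ and
$\sum_{3\ell_j\ge y}\ell_j^{-1-\alpha}\le Cy^{-1-\alpha}$. By (\ref{cut}),
only $y\le3(2/\sigma)^{1/\alpha}$ occur, and there
$y^{-1-\alpha}\le C\gamma(y)$. Hence (\ref{form}) gives
\begin{equation}\label{beta}
\sum_{j=J}^k\beta_j^2\le C\En{v}^2 .
\end{equation}

Lemma \ref{average} and (\ref{cut}) show that
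$(\mu+\ell_j^{-\alpha})\|v-w_j\|^2\le C\beta_j^2$ for $J\le j\le k$. By Lemma
\ref{smooth} and $\ell_{j-1}=2\ell_j$, the first term in (\ref{telescope})
satisfies
\[
|a_\tau(u_j,w_j-w_{j-1})|\le\|A_ju_j\|_j\,\|w_j-w_{j-1}\|_j
\le C\delta_j(\beta_j+\beta_{j-1}).
\]
For $j=k$, the second term is at most
$\En{r_k}\En{v}\le C\delta_k\beta_k$. For $j<k$, insert
$\|\Delta_yw_j\|\le y\|w_j'\|$ in (\ref{form}). Use the Cauchy--Schwarz
inequality on $y<\ell_j$ and $\|\Delta_yr_j\|\le2\|r_j\|$ on $y>\ell_j$.
Because $1<\alpha<2$, this gives
\begin{align*}
|a_\tau(r_j,w_j)|
&\le\mu\|r_j\|\|w_j\|+\|w_j'\|\int_0^\infty y\,\|\Delta_yr_j\|\,\gamma\,dy\\
&\le\mu\|r_j\|\|w_j\|+C\|w_j'\|
 \left(\ell_j^{1-\alpha/2}\En{r_j}+\ell_j^{1-\alpha}\|r_j\|\right)\\
&\le C\delta_j\left(\mu\ell_j^{\alpha/2}\|w_j\|
 +\ell_j^{1-\alpha/2}\|w_j'\|\right)\le C\delta_j\beta_j ,
\end{align*}
by Lemmas \ref{smooth} and \ref{average}. Now (\ref{telescope}) and
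(\ref{beta}) yield $\En{v}^2\le C(\sum_j\delta_j^2)^{1/2}\En{v}$, as
required.
\end{proof}

\begin{remark}\rm
The hypothesis $\sigma>0$ serves only to bound $\mu$ from below. Thus
$\sigma=0$ is also allowed if $\tau\le T$, with constants depending on $T$.
\end{remark}

\section{Dependence on the number of smoothing steps}
We now determine how fast $\sup_k\En{E_k}$ decreases with $m$. Two elementary
inequalities will be used. By (\ref{form}), the symbol of $a_\tau$ is at
least $c(1+|\omega|^\alpha)$; for $|\omega|\ge1$, integrate over
$y<1/|\omega|$ only. Parseval's formula therefore gives
\begin{equation}\label{holder}
\|\Delta_yv\|\le C\min\{1,|y|^{\alpha/2}\}\En{v}\qquad\forall v\in H^1(\R).
\end{equation}
Next, $\En{u}^2\le\sqrt3\,\|A_ju\|_j\|u\|$ and $\mu\|u\|^2\le\En{u}^2$ imply
\begin{equation}\label{coercive}
\mu\En{u}^2\le3\|A_ju\|_j^2\qquad\forall u\in V_j .
\end{equation}
Note also that $\|\Delta_yu\|_j\le|y|\,\|u'\|$ for $u\in V_j$ and
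$y\in h_j\mathbb Z$, with equality for $y=h_j$.

\subsection{Upper bound for the contraction factor}
The following lemma is a discrete version of the translation method of
Savar\'e \cite{Savare}, which Borthagaray and Nochetto \cite{BN} applied to
the fractional Laplacian.

\begin{lemma}[Discrete translation estimate]\label{shift}
Let $j\ge2$, $\mu h_j^\alpha\le1$ and $u\in V_j$. For every positive integer
multiple $y$ of $h_j$,
\[
\|\Delta_y^2u\|_j^2\le Cy^{1+\alpha}\|A_ju\|_j\|u'\| .
\]
\end{lemma}

\begin{proof}
By (\ref{holder}) it suffices to prove
$\En{\Delta_yu}^2\le Cy\|A_ju\|_j\|u'\|$. For $y\ge L/3$ this follows from
$\En{\Delta_yu}^2\le4(A_ju,u)_j$ and $\|u\|\le L\|u'\|$.

Let $y<L/3$. Fix a smooth $\chi$ that equals $1$ on $(-\infty,L/3]$ and $0$
on $[2L/3,\infty)$, and let $w\in V_j$ be the nodal interpolant of $\chi u$.
Then $\|w'\|\le\|(\chi u)'\|\le C\|u'\|$ and $w(\cdot-y)\in V_j$. By
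translation invariance,
\[
\En{\Delta_yw}^2=2a_\tau(w,w-w(\cdot-y))\le2y\|A_jw\|_j\|w'\| .
\]
The same bound holds for $u-w$, which can be translated to the left. It
remains to show that $\|A_jw\|_j\le C\|A_ju\|_j$.

Let $h=h_j$ and $\phi_n=\phi(\cdot-nh)$. The entries
$a_n=a_{-n}=h^{-1}a_\tau(\phi,\phi_n)$ of $A_j$ satisfy
$|a_n|\le Ch|nh|^{-1-\alpha}$ for $n\ne0$. For $|n|\le2$ this follows from
$|a_n|\le d_j\le Ch^{-\alpha}$. For $|n|\ge3$ it follows from (\ref{form}),
since $(\Delta_s\phi,\Delta_s\phi_n)$ is $O(h)$ and, for $s>0$, vanishes
unless $|s-|n|h|<2h$. At the interior nodes,
\begin{align*}
A_jw-\chi A_ju&=\sum_{n\ne0}a_n\,(\Delta_{nh}\chi)\,u(\cdot+nh)\\
&=\sum_{n\ne0}a_n\left[(\Delta_{nh}\chi)(\Delta_{nh}u)
+\tfrac12(\Delta_{nh}\chi+\Delta_{-nh}\chi)\,u\right].
\end{align*}
We have $|\Delta_s\chi|\le C\min\{1,|s|\}$ and
$|\Delta_s\chi+\Delta_{-s}\chi|\le C\min\{1,s^2\}$. By (\ref{holder}), the
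norm $\|\cdot\|_j$ of the bracket is at most
$C\min\{1,|nh|^{1+\alpha/2}\}\En{u}$. Therefore
\[
\|A_jw-\chi A_ju\|_j
\le C\En{u}\int_0^\infty\min\{s^{-1-\alpha},s^{-\alpha/2}\}\,ds
\le C\En{u},
\]
and (\ref{coercive}) gives the required bound.
\end{proof}

\begin{theorem}[Convergence rate in $m$]\label{upper}
Under the assumptions of Theorem {\rm\ref{main}}, there is a constant $C$
independent of $k$, $\tau$ and $m$ such that
\[
\En{z-{\rm MG}(k,z_0,g)}\le\frac{C}{m^{1/\alpha}+C}\,\En{z-z_0} .
\]
\end{theorem}

\begin{proof}
Let $v\in V_k$ and $D^2=\sum_j\delta_j^2$. By (\ref{balance}) and
$M\simeq m^{1/\alpha}$, it suffices to show that
$\sum_j\varepsilon_j^2\le CD^2/M$. This time let $J\le k$ be the largest
index such that $J=1$ or $\mu h_J^\alpha\ge1$. Then
$\En{u_J}^2\le C\delta_J^2/m$. For $J=1$ this is trivial, and otherwise it
follows from (\ref{coercive}) and Lemma \ref{smooth}. Consequently
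\begin{equation}\label{coarse}
\sum_{j\le J}\varepsilon_j^2\le\En{u_J}^2\le CD^2/M,\qquad
\En{v_J}\le C\delta_J .
\end{equation}

For $j>J$ put $p_j=\ell_j^{1-\alpha/2}\|u_j'\|$, and let $p_J=0$. On these
levels $\mu/m\le\ell_j^{-\alpha}$, so Lemmas \ref{smooth} and \ref{shift}
give
\begin{equation}\label{second}
\|\Delta_y^2u_j\|_j^2\le Cy^{1+\alpha}\ell_j^{-1}\delta_jp_j,
\qquad y=h_j,2h_j,\dots
\end{equation}
Compare $u_j$ with its nodal interpolant in $V_{j-1}$. The difference
vanishes at the coarse nodes and equals $-\frac12\Delta_{h_j}^2u_j(x-h_j)$ at
every other node $x$. By Lemma \ref{spectral},
\begin{equation}\label{eps}
\varepsilon_j^2\le d_j\|\Delta_{h_j}^2u_j\|_j^2\le C\delta_jp_j/M .
\end{equation}

To bound $p_j$ we use Marchaud's identity
$2\Delta_y=\Delta_{2y}-\Delta_y^2$, in the form
\[
\frac{\|\Delta_yu_j\|_j}{y}\le\frac{\|\Delta_{2y}u_j\|_j}{2y}
+\frac{\|\Delta_y^2u_j\|_j}{2y}.
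\]
Sum over $y=h_j,2h_j,4h_j,\dots,\ell_j/2$ (no terms if $M=1$). By
(\ref{second}) and $\alpha>1$,
\[
p_j\le\ell_j^{-\alpha/2}\|\Delta_{\ell_j}u_j\|_j+C(\delta_jp_j)^{1/2}.
\]
Let $w=u_{j-1}$ if $j>J+1$, and $w=0$ if $j=J+1$. Then
$\En{u_j-w}\le\varepsilon_j+C\delta_{j-1}$, by Lemma \ref{smooth} or
(\ref{coarse}) respectively. Moreover
$\ell_j^{-\alpha/2}\|\Delta_{\ell_j}w\|_j\le\ell_j^{1-\alpha/2}\|w'\|
=2^{\alpha/2-1}p_{j-1}$. Applying (\ref{holder}) to $u_j-w$ and using
(\ref{eps}), we find
\[
p_j\le2^{\alpha/2-1}p_{j-1}+C\delta_{j-1}+C(\delta_jp_j)^{1/2}.
\]
Since $2^{\alpha/2-1}<1$, the number $Q=(\sum_jp_j^2)^{1/2}$ satisfies
$Q\le CD+C(DQ)^{1/2}$, and so $Q\le CD$. Now (\ref{eps}) gives
$\sum_{j>J}\varepsilon_j^2\le CD^2/M$. Together with (\ref{coarse}), this
proves the theorem.
\end{proof}

\subsection{Sharpness of the exponent}
A faster rate would force the Galerkin solutions to be too small next to the
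boundary. We exclude this by a translation argument in the spirit of the
fractional Pohozaev identity \cite{RS2}.

\begin{theorem}[Sharpness]\label{lower}
Under the assumptions of Theorem {\rm\ref{main}}, fix $\tau>0$ and
$s>1/\alpha$. Then
\[
\sup_{k,m\ge1}m^s\En{E_k}=\infty .
\]
In particular, {\rm(\ref{claim})} cannot hold with $C^*$ independent of both
$k$ and $m$.
\end{theorem}

\begin{proof}
Suppose that the supremum is finite. We may assume $s<1$. In this proof the
constants may also depend on $\tau$, $s$ and the supremum, we write $h=h_k$,
and $o(\cdot)$ refers to $k\to\infty$. The term $\varepsilon_k^2$ in
(\ref{balance}) shows that
\begin{equation}\label{twogrid}
\En{(I-P_{k-1})K_k^mv}\le Cm^{-s/2}\En{v}\qquad\forall v\in V_k,\ m\ge1 .
\end{equation}

Let $\psi(x)=e^{-x}$, and define $U_k\in V_k$ by $a_\tau(U_k,v)=(\psi,v)$ for
all $v\in V_k$. Then $P_{k-1}U_k=U_{k-1}$ and $\|A_kU_k\|_k+\En{U_k}\le C$.
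The numbers $N_k=\En{U_k}^2=(\psi,U_k)$ are bounded and nondecreasing, with
$N_2>0$. Since $0\le1-(1-t)^{2m}\le\min\{1,2mt\}$ for $t\in[0,2]$, expansion
in eigenvectors gives
\[
\En{(I-K_k^{2m})U_k}^2\le C\min\{1,mh^\alpha\}.
\]
Apply $I-P_{k-1}$ to the telescoping series
\[
U_k=(I-K_k^2)U_k+\sum_{m=1,2,4,\dots}K_k^{2m}(I-K_k^{2m})U_k .
\]
By (\ref{twogrid}) and $1/\alpha<s<1$,
\[
\En{U_k-U_{k-1}}\le C\sum_{m=1,2,4,\dots}m^{-s/2}\min\{1,mh^\alpha\}^{1/2}
\le Ch^{\alpha s/2}=o(h^{1/2}).
\]
Put $\xi_k=U_k(h_k)$. The function $\Delta_h(U_k-U_{k-1})$ has the value
$\xi_k-\xi_{k-1}/2$ at the node $0$, so (\ref{holder}) gives
$\xi_k-\xi_{k-1}/2=o(h^{\alpha/2})$. Thus $\zeta_k=h_k^{-\alpha/2}|\xi_k|$
satisfies $\zeta_k\le2^{\alpha/2-1}\zeta_{k-1}+o(1)$. As $\alpha<2$, we
conclude that $\xi_k=o(h^{\alpha/2})$.

Let $\phi$ be the hat function at the node $h$. Then $w=U_k-\xi_k\phi$
vanishes on $[0,h]$, so $\tilde w=w(\cdot+h)$ belongs to $V_k$. Both
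$\xi_k(\psi,\phi)$ and $\xi_k^2\En{\phi}^2=\xi_k^2hd_k$ are $o(h)$. Hence
\[
\En{\tilde w}^2=\En{w}^2=N_k+o(h),\qquad
(\psi,\tilde w)=e^h(\psi,w)=e^hN_k+o(h).
\]
It follows that
\[
0\le\En{U_k-\tilde w}^2=N_k-2(\psi,\tilde w)+\En{\tilde w}^2
=2(1-e^h)N_k+o(h).
\]
The right-hand side is negative for large $k$, a contradiction.
\end{proof}

\section{Conclusions}
For linear elements on uniform meshes of an interval and $1<\alpha<2$, the
convergence of the Jacobi V-cycle, uniformly in $h$ and $\tau$, follows from
three elementary lemmas and the identity (\ref{telescope}). The contraction
factor is $O(m^{-1/\alpha})$ uniformly in $h$ and $\tau$, and this exponent
is optimal. The rate $O(1/m)$ known for second order problems with full
regularity therefore does not carry over to (\ref{model}). Nonuniform meshes
and higher dimensions are not covered by our arguments.

\end{document}
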